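\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Grid}{\mathbb{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A bicriteria approximation scheme for recoverable robust shortest paths in acyclic digraphs with unbounded recovery and a fixed uncertainty budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subject of this paper is the recoverable robust shortest path problem in acyclic digraphs under discrete budgeted uncertainty. A path is chosen, at most $\Gamma$ arc costs increase, and the path can then be changed in at most $k$ arcs. The problem is known to be inapproximable unless $\mathrm{P}=\mathrm{NP}$. It is shown that, for fixed $\Gamma$, an arbitrarily small relative increase of the recovery parameter removes this barrier. For all fixed $\Gamma$ and $\eps>0$, and with $k$ part of the input, a polynomial time algorithm finds a path whose cost with recovery $\lfloor(1+\eps)k\rfloor$ is at most $1+\eps$ times the optimal cost with recovery~$k$. This holds for arbitrary nonnegative costs and for all three standard neighborhoods. For the arc inclusion neighborhood, neither factor $1+\eps$ nor the bound on $\Gamma$ can be dropped unless $\mathrm{P}=\mathrm{NP}$. The algorithm rests on a structure theorem of Menger type. If a layered digraph retains a path of length at most $L$ after any $\Gamma$ arc failures, then a subgraph whose width depends only on $\Gamma$ and $\eps$ retains a path of length at most $(1+\eps)L$. Applications to two-stage robust paths and to fault-tolerant network design, again for acyclic digraphs and fixed $\Gamma$, are also given.
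\end{abstract}

\section{Introduction}

In recoverable robust optimization, which goes back to Liebchen et al.~\cite{LLMS09}, a solution is fixed before the costs are known and may be repaired to a limited extent afterwards. The aim is to minimize the first-stage cost plus the worst-case cost of the repaired solution. A standard description of the unknown costs is the \emph{discrete budgeted uncertainty} of Bertsimas and Sim~\cite{BS03}: each cost lies in an interval, and at most $\Gamma$ costs exceed their nominal values. The extent of the repair is limited by a \emph{recovery parameter}~$k$.

For the shortest path problem this model was first studied by B\"using~\cite{B12}, and the repair step alone by \c{S}eref et al.~\cite{SAO09}. In general digraphs the problem is inapproximable already for $k=\Gamma=1$~\cite{NO13}, and some of its variants are $\Sigma_3^p$-hard~\cite{JKZ24b}. Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ24a} discovered that acyclic digraphs behave differently. Without a budget, the problem is then polynomially solvable for arbitrary~$k$. They singled out acyclic digraphs with a budget as the main open case. For the discrete budget they obtained, following~\cite{HKZ17}, a $\frac1\alpha$-approximation algorithm, provided that each nominal cost is at least $\alpha$ times the corresponding upper bound. Other results on this case are negative. The problem is weakly NP-hard in series-parallel digraphs~\cite{GLW22}, and it is inapproximable in layered digraphs when $k$ and $\Gamma$ are part of the input~\cite{JKZ24c}.

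In this paper we show how much of the tractability of acyclic digraphs survives when the budget is fixed and the recovery parameter is arbitrary. With recovery exactly $k$, the problem turns out to be inapproximable even for $\Gamma=2$. Our main result is that, for every fixed $\Gamma$ and $\eps>0$, one can come within a factor $1+\eps$ of the optimum in polynomial time if $\lfloor(1+\eps)k\rfloor$ changes are allowed in place of $k$. The costs are only assumed to be nonnegative. If $\alpha$ is fixed as well, then no additional changes are needed, and the ratio $\frac1\alpha$ improves to $1+\eps$. The degree of the polynomial in the main result comes from iterated Ramsey bounds, so the algorithm is not practical. We prove that under the Exponential Time Hypothesis (ETH)~\cite{IPZ01} the degree cannot be subexponential in $1/\eps$. The algorithms work for all three standard neighborhoods, while the lower bounds are proved for the arc inclusion one.

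The difficulty is that one first-stage path must support about $|A|^\Gamma$ recovery paths, where $A$ is the set of arcs, and these paths can be spread over the whole digraph. When lengths are ignored, Menger's theorem resolves this, because survival of $\Gamma$ failures is certified by a flow of value $\Gamma+1$. Adjiashvili et al.~\cite{AHMS20} used this fact to design cheapest fault-tolerant $s$-$t$ connections in acyclic digraphs for fixed $\Gamma$, by following the flow layer by layer. Their algorithm is the closest predecessor of ours. Bounded width of solutions is also the basis of the algorithms of Feldmann and Marx~\cite{FM17} for directed Steiner networks. For paths of bounded length, however, Menger's theorem fails~\cite{LNP78,B10}. We prove a substitute for it in layered digraphs. After a loss of $1+\eps$ in each of a fixed number of length functions, survival of $\Gamma$ failures has a certificate with a constant number of entries per layer. The proof uncrosses failure sets with the help of Ramsey's theorem. It borrows the idea of pushing a cut towards a terminal from the theory of important separators~\cite{M06}.

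Section~\ref{secdef} defines the problem and summarizes the results. The lower bounds are proved in Section~\ref{sechard}. Section~\ref{secstruct} is devoted to the structure theorem, and Section~\ref{secalg} derives the approximation algorithms from it.

\section{Recoverable robust shortest path problem}
\label{secdef}

Let $G=(V,A)$ be an acyclic multidigraph with distinct nodes $s$ and $t$, and let $\Phi\neq\emptyset$ be the set of its $s$-$t$ paths, viewed as sets of arcs. An arc $e$ has a first-stage cost $C_e$, a nominal second-stage cost $\hat c_e$ and a maximum deviation $\Delta_e$, all nonnegative and rational. The scenario set $\mathcal{U}(\Gamma)$ consists of the vectors $S=(c^S_e)_{e\in A}$ with $c_e^S\in[\hat c_e,\hat c_e+\Delta_e]$ in which at most $\Gamma$ components exceed their nominal values. For $X\in\Phi$ and an integer $k\geq1$, the \emph{neighborhood} $\Phi(X,k)$ is one of the sets
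\begin{align*}
\Phi^{\mathrm{incl}}(X,k)&=\{Y\in\Phi: |Y\setminus X|\leq k\},\\
\Phi^{\mathrm{excl}}(X,k)&=\{Y\in\Phi: |X\setminus Y|\leq k\},\\
\Phi^{\mathrm{sym}}(X,k)&=\{Y\in\Phi: |Y\setminus X|+|X\setminus Y|\leq k\},
\end{align*}
known as the arc inclusion, arc exclusion and arc symmetric difference neighborhoods. We may assume $k\leq 2|A|$. Put
\[
\Adv_k(X)=\max_{S\in\mathcal{U}(\Gamma)}\ \min_{Y\in\Phi(X,k)}\sum_{e\in Y}c_e^S,
\qquad
\cost_k(X)=\sum_{e\in X}C_e+\Adv_k(X).
\]
The problem under study is
\[
\textsc{Rec Rob SP}:\quad \OPT_k=\min_{X\in\Phi}\cost_k(X).
\]
A set $F$ of at most $\Gamma$ arcs is called a \emph{fault set}. By monotonicity, it suffices to consider the scenarios in which the arcs of some fault set have their largest costs and all other arcs have their nominal costs. An instance is \emph{$\alpha$-bounded} if $\hat c_e\geq\alpha(\hat c_e+\Delta_e)$ for all $e\in A$. We write $[r]=\{1,\dots,r\}$. The results are collected in Table~\ref{tab1}.

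\begin{table}[ht]
\small
\centering
\caption{Polynomial time approximation of $\OPT_k$ in acyclic multidigraphs. The positive results hold for all three neighborhoods. The negative ones hold for $\Phi^{\mathrm{incl}}$, unless $\mathrm{P}=\mathrm{NP}$.}
\label{tab1}
\medskip
\begin{tabular}{l|l|l|l|l}
\hline
Budget $\Gamma$ & Costs & Recovery allowed & Ratio & Theorem\\ \hline\hline
fixed & arbitrary & $\lfloor(1+\eps)k\rfloor$ & $1+\eps$ & \ref{thmmain}\\
fixed & $\alpha$-bounded, $\alpha>0$ fixed & $k$ & $1+\eps$ & \ref{thmalpha}\\ \hline
$2$ & arbitrary & $k$ & none & \ref{thmhard}\\
$2$ & arbitrary & $\lfloor(1+\eps)k\rfloor$, $\eps<\frac13$ & not $1$ & \ref{thmhard}\\
in the input & arbitrary & any constant, $k=2$ & none & \ref{thmbudget}\\
in the input & $\alpha$-bounded & any constant, $k=2$ & not below $\frac1\alpha$ & \ref{thmbudget}\\ \hline
\end{tabular}
\end{table}

\section{Hardness results}
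\label{sechard}

This section concerns the neighborhood $\Phi^{\mathrm{incl}}(X,k)$. Let $\phi$ be an instance of \textsc{3-Sat} with $r$ clauses. We first describe a construction with $\Gamma=2$ that depends on two integers $k\geq2$ and $\theta\geq0$.

The \emph{backbone} is a series composition of a path $a_1,\dots,a_r$ that starts at $s$, one gadget for each variable, and a path $b_1,\dots,b_r$ that ends at $t$. A variable gadget consists of two parallel paths, one for each literal. The path of a literal has an \emph{occurrence arc} for each clause containing this literal. It begins and ends with a \emph{blocked} arc, and consecutive occurrence arcs are separated by blocked arcs. We add the following arcs to the backbone:
\begin{itemize}
\item a \emph{bridge} from the head of $a_r$ to the tail of $b_1$;
\item for each occurrence arc $o$ of clause $l$, a \emph{link}, formed by a path with $k-1$ arcs from the tail of $a_l$ to the tail of $o$, and an arc from the head of $o$ to the head of $b_l$;
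\item some \emph{bypasses}, which are paths parallel to the arcs $a_i$ and $b_j$, with nonnegative integer nominal costs.
\end{itemize}
Arcs outside the backbone have $C_e=\theta+1$, blocked arcs have $\hat c_e=\theta+1$, and the arcs $a_i$ and $b_j$ have $\Delta_e=\theta+1$. All remaining values are zero. A pair $(i,j)$ is \emph{easy} if some bypass of $a_i$ and some bypass of $b_j$ have together at most $k-1$ arcs and nominal cost at most $\theta$.

\begin{lem}
\label{lemred}
Suppose that every pair $(i,j)$ with $i<j$ is easy and that no pair $(i,i)$ is easy. If $\phi$ is satisfiable, then $\OPT_k\leq\theta$. Otherwise $\OPT_k\geq\theta+1$.
\end{lem}
\begin{proof}
Let $X$ be the backbone path of a satisfying assignment. If the fault set is $\{a_i,b_j\}$ with $i<j$, we recover through two bypasses and the bridge. For any other fault set there is an $l$ such that it contains no $a_i$ with $i<l$ and no $b_j$ with $j>l$. We then recover at no cost through the link of a true literal of clause~$l$.

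Conversely, let $\cost_k(X)\leq\theta$. Then $X$ lies in the backbone and defines an assignment. Consider the fault set $\{a_l,b_l\}$. A recovery path of cost at most $\theta$ avoids $a_l$, $b_l$ and the blocked arcs. It cannot use the bridge, as $(l,l)$ is not easy. So it uses the link of an occurrence arc $o$ of some clause $l'$. The link already has $k$ new arcs, hence $o\in X$ and no bypass is used. Avoiding $a_l$ now requires $l'\leq l$, and avoiding $b_l$ requires $l'\geq l$. Thus clause $l$ is satisfied. The lemma follows since all costs are integers.
\end{proof}

\begin{thm}
\label{thmhard}
For \textsc{Rec Rob SP} in acyclic multidigraphs with $\Phi^{\mathrm{incl}}(X,k)$ and $\Gamma=2$:
\begin{enumerate}
\item[(a)] it is NP-hard to decide whether $\OPT_k=0$, if $k$ is part of the input;
\item[(b)] the problem is strongly NP-hard for $k=3$;
\item[(c)] under ETH, no algorithm finds, for every instance $\mathcal I$ and every $\eps>0$, a path $X$ with $\cost_{\lfloor(1+\eps)k\rfloor}(X)\leq(1+\eps)\OPT_k$ in time $|\mathcal I|^{2^{o(1/\eps)}}$.
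\end{enumerate}
\end{thm}
\begin{proof}
We apply Lemma~\ref{lemred} three times. For (a), take $\theta=0$ and $k=r+1$. Give $a_i$ a bypass with $i$ arcs and $b_j$ a bypass with $r+1-j$ arcs, both of cost zero. For (b), take $\theta=r$ and $k=3$, and let the bypasses be single arcs of costs $i$ and $r+1-j$. In both cases $(i,j)$ is easy if and only if $i<j$.

For (c), choose distinct sets $S_1,\dots,S_r\subseteq[q]$ of equal size with $q=O(\log r)$, and take $\theta=q+1$ and $k=q+2$. For each $p\in S_i$, give $a_i$ a bypass with $p$ arcs and cost $q+1-p$. For each $p'\in[q]\setminus S_j$, give $b_j$ a bypass with $q+1-p'$ arcs and cost $p'$. Two such bypasses meet both limits exactly when $p=p'$, so $(i,j)$ is easy if and only if $i\neq j$. For $\eps=1/(q+3)$ we have $\lfloor(1+\eps)k\rfloor=k$ and $(1+\eps)\theta<\theta+1$. If $\phi$ is satisfiable, the algorithm therefore returns the path of a satisfying assignment. It runs in time $2^{r^{o(1)}}$, contrary to ETH.
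\end{proof}

The next theorem shows that additional recovery does not help when the budget is unbounded. It also shows that the ratio $\frac1\alpha$ from~\cite{JKZ24a} is then best possible.

\begin{thm}
\label{thmbudget}
Fix a rational $\alpha\in[0,1)$ and an integer $k'\geq2$. For $\alpha$-bounded instances in acyclic multidigraphs with $\Phi^{\mathrm{incl}}$, and with $\Gamma$ part of the input, it is NP-hard to distinguish $\OPT_2\leq\alpha$ from $\OPT_{k'}\geq1$.
\end{thm}
\begin{proof}
Starting at $s$, build a chain that consists of two parallel literal paths for each variable of $\phi$, followed by an arc to $t$ with $\hat c_e=1$. A literal path has $k'+1$ arcs, and its last inner node is \emph{marked}. For each clause $l$ add a node, arcs into it from the marked nodes of its literals, and an arc $z_l$ from it to $t$ with the cost interval $[\alpha,1]$. Arcs outside the chain have $C_e=1$. All other values are zero, and $\Gamma=r-1$.

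If $X$ is the chain path of a satisfying assignment, then every $z_l$ lies on a path with two new arcs. One of these paths costs $\alpha$ in any given scenario. Suppose that $\phi$ is unsatisfiable. A path $X$ with first-stage cost below $1$ lies in the chain and defines an assignment. Raise the cost of $z_l$ for all clauses that it satisfies. A recovery path of cost below $1$ must then visit the marked node of a false literal, so it has more than $k'$ new arcs.
\end{proof}

\section{Short paths under failures in layered multidigraphs}
\label{secstruct}

A \emph{network} is a multidigraph with layers $V_0,\dots,V_T$, in which every arc leads from some $V_{i-1}$ to $V_i$. The number $i$ is the \emph{level} of this arc. Each arc $e$ has two length vectors $\ell(e)\leq\bar\ell(e)$ in $\Rset_+^d$. Vectors are compared componentwise, and a scalar in a vector expression stands for the vector with all components equal to it. For a set $F$ of arcs, let $\ell_F(e)=\bar\ell(e)$ if $e\in F$, and $\ell_F(e)=\ell(e)$ otherwise. Lengths are additive along paths. The deletion of an arc is modeled by a large $\bar\ell(e)$.

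A \emph{demand} is a triple $(u,v,\lambda)$ of two nodes and a vector. It \emph{survives} $F$ if some $u$-$v$ path $P$ has $\ell_F(P)\leq\lambda$. A set $\D$ of demands is \emph{$g$-robust} if, for every $F$ with $|F|\leq g$, at least one demand in $\D$ survives $F$. The applications need a single demand, but the induction needs several.

A \emph{timetable} is a finite set $\Pi$ of pairs $(v,\mu)$, where $v$ is a node and $\mu\in\Rset_+^d$ is a \emph{label}. Its \emph{width} is the largest number of its pairs whose nodes lie in one layer. We write $(u,\mu)\to_F(v,\mu')$ in $\Pi$ if there are a path with nodes $u=v_0,\dots,v_r=v$ and arcs $e_1,\dots,e_r$, and pairs $(v_i,\mu_i)\in\Pi$, such that
\[
\mu\leq\mu_0,\qquad \mu_{i-1}+\ell_F(e_i)\leq\mu_i\quad(i\in[r]),\qquad \mu_r\leq\mu'.
\]
This path has $\ell_F$-length at most $\mu'-\mu$. The relation $\to_F$ is transitive, since at the common node of two paths we can use the larger label. It is preserved when pairs are added to $\Pi$. We say that $\Pi$ \emph{serves $F$ for $\D$ with error $\eps$} if $(u,0)\to_F(v,\lambda+\eps)$ for some $(u,v,\lambda)\in\D$. The \emph{timetable of a path} labels each of its nodes with the $\ell$-length of the prefix ending there.

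\begin{thm}
\label{thmstruct}
There is a computable function $w(d,\Gamma,c,\eps)$ with the following property. Let $\eps\in(0,1]$ be rational, and let $\D$ be a $\Gamma$-robust set of at most $c$ demands in a network, with vectors in $[0,1]^d$. Then some timetable of width at most $w(d,\Gamma,c,\eps)$ serves every fault set for $\D$ with error~$\eps$.
\end{thm}

In particular, the nodes of the timetable induce a subnetwork with at most $w$ nodes per layer in which $\D$, relaxed by $\eps$, is still $\Gamma$-robust.

In the rest of this section $\D$ is as in the theorem. A quantity is \emph{bounded} if it is at most a computable function of $d$, $\Gamma$, $c$ and $\eps$. We make three conventions. First, we put $\Grid_\delta=\delta\Zset^d\cap[0,3]^d$, and \emph{rounding} a vector means rounding it up to this grid. Second, all the statements apply to demands with vectors in $[0,3]^d$, after dividing the lengths and the error by~$3$. Third, in proving a statement about $\D$, we assume that its demands start in $V_0$ and end in $V_T$, and we call their endpoints \emph{sources} and \emph{sinks}. This is achieved by attaching to both ends of each demand new paths with $\ell=\bar\ell=0$. The new nodes are afterwards removed from the timetable.

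\subsection{A single layer}

Fix a layer $W$. A node $v\in W$ is \emph{$\delta$-good} for $F$ if, for some $(s,t,\lambda)\in\D$, an $s$-$t$ path through $v$ has $\ell_F$-length at most $\lambda+\delta$. Order the arcs linearly so that lower levels come first. The following lemma combines many fault sets into one that is almost as harmful as any typical one among them.

\begin{lem}
\label{lemuncross}
Let $\delta=\eps/2$. There is a bounded $N$ with the following property. Let $F_1,\dots,F_N$ be nonempty fault sets whose first arcs satisfy $f_1<\dots<f_N$ and lie before $W$. Then there are an index $m$ and a fault set $F^*\ni f_m$ such that every node of $W$ that is $\delta$-good for $F^*$ is $2\delta$-good for some $F_i$ with $i>m$.
\end{lem}
\begin{proof}
Let $M=2\Gamma+5$ and $\gamma=\delta/(M\Gamma)$. List the arcs of $F_i$ as $f_i^1<f_i^2<\cdots$. Color each pair $i<j$ with the following data:
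\begin{itemize}
\item the sizes of $F_i$ and $F_j$, and the numbers of their arcs before $W$;
\item the outcome ($<$, $=$ or $>$) of comparing $f_i^a$ with $f_j^b$, for all $a$ and $b$;
\item for all $a$, $(s,t,\lambda)\in\D$ and $\mu\in\Grid_\gamma$, whether $(s,\mathrm{tail}(f_i^a),\mu)$ survives $F_j$ and whether $(\mathrm{head}(f_i^a),t,\mu)$ survives $F_j$, and the same with $i$ and $j$ interchanged.
\end{itemize}
The number of colors is bounded. By Ramsey's theorem, for a suitable bounded $N$ there are $M$ indices all of whose pairs have the same color. Discard the other sets and renumber these as $F_1,\dots,F_M$, keeping their order. They have equal sizes. For each position $a$, the sequence $(f_i^a)_{i\in[M]}$ is constant, strictly increasing or strictly decreasing.

\emph{Clusters.} Call positions $a$ and $a+1$ \emph{linked} if $f_i^a\geq f_j^{a+1}$ for some $i\neq j$. Suppose that this happens with $i>j$. Then it happens for all $i>j$, so
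\[
f_j^a<f_j^{a+1}\leq f_i^a<f_i^{a+1}\qquad\text{for all } j<i.
\]
Both sequences are increasing. The middle inequality is strict, since otherwise $f_2^a=f_1^{a+1}=f_3^a$. The case $i<j$ is symmetric and gives two decreasing sequences.

A \emph{cluster} is a maximal run $a,\dots,b$ of consecutively linked positions, possibly with $a=b$. All arcs of an earlier cluster precede all arcs of a later one, and each cluster lies on one side of $W$. A cluster is either a single constant position, or all its sequences are monotone in the same direction. If they increase, then $f_1^b<f_2^{b-1}<\dots<f_{1+b-a}^a$ when $a<b$, and hence $f_j^b<f_i^a$ for all $j<i$. Thus a nonconstant cluster consists of $M$ disjoint \emph{groups} $\{f_i^a,\dots,f_i^b\}$, which follow one another in the order $i=1,\dots,M$ or in the reverse order.

\emph{The set $F^*$.} We put into $F^*$ the arcs of all constant positions and one group of each nonconstant cluster. From the $h$th nonconstant cluster before $W$ we take the $(h+1)$th group, counting both clusters and groups from $V_0$. After $W$ we use the same rule, counting from $V_T$. Then $|F^*|=|F_1|\leq\Gamma$. The first cluster is increasing and lies before $W$, so $f_2\in F^*$. We take $m=2$ in the new numbering.

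Let $P$ be an $s$-$t$ path through $v\in W$ with $\ell_{F^*}(P)\leq\lambda+\delta$, where $(s,t,\lambda)\in\D$. Call the arcs of $(F_1\cup\dots\cup F_M)\setminus F^*$ \emph{special}. Each of them belongs to exactly one $F_j$. For a node $u$ of the subpath $P[s,v]$, let $\nu(u)$ be the number of special arcs on $P[s,u]$. An index $i$ is \emph{alive} at $u$ if the demand
\[
\bigl(s,\;u,\;\ell_{F^*}(P[s,u])+\nu(u)\gamma\bigr)
\]
survives $F_i$, and it is \emph{dead} otherwise. All indices are alive at $s$. An arc that is not special kills no index, and a special arc $e\in F_j$ can kill only $j$. Moreover:
\begin{quote}
$(*)$\quad If some $i<j$ is alive at the tail of $e$, then all $i<j$ are alive at its head. The same holds for the indices $i>j$.
\end{quote}
Indeed, round the vector of the demand at the tail to $\Grid_\gamma$, which adds at most $\gamma$. By the coloring, the rounded demand survives all $F_i$ on the same side of $j$. None of these sets contains $e$, so $e$ can be appended at its nominal length.

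\emph{Counting dead indices.} We claim that if at most $h$ indices are dead when $P$ reaches the $h$th nonconstant cluster, then at most $h+1$ are dead when it leaves the cluster. Since $(*)$ is symmetric, assume that the cluster is increasing. Consider a special arc of $P$ in group $j$, so $j\neq h+1$, and suppose that at most $h$ indices are dead at its tail. As $M-1>h$, an index other than $j$ is alive there. By $(*)$, one of the following holds at the head.
\begin{enumerate}
\item No index other than $j$ is dead.
\item The dead indices lie in $\{1,\dots,j\}$, and all $i<j$ were dead at the tail. Then $j\leq h+1$, so $j\leq h$.
\item The dead indices lie in $\{j,\dots,M\}$, and all $i>j$ were dead at the tail. Then $j\geq M-h$.
\end{enumerate}
In the first two cases at most $h$ indices are dead, and we repeat the argument with the next special arc. In the third case all later arcs of $P$ in the cluster belong to groups $j'\geq j$. So the dead indices stay in $\{j,\dots,M\}$, which has at most $h+1$ elements. This proves the claim.

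It follows that at most $\Gamma+1$ indices are dead at $v$. The same argument applies to $P[v,t]$, traversed from $t$. Among the $2\Gamma+3$ indices $3,\dots,M$, some $i$ is therefore alive at $v$ from both sides. As $P$ has at most $M\Gamma$ special arcs, there is an $s$-$t$ path through $v$ of $\ell_{F_i}$-length at most $\ell_{F^*}(P)+M\Gamma\gamma\leq\lambda+2\delta$.
\end{proof}

\begin{lem}
\label{lemgate}
There is a set $U\subseteq W$ of bounded size that contains an $\eps$-good node for every fault set.
\end{lem}
\begin{proof}
We use induction on $\Gamma$. One node suffices for the empty fault set, which settles $\Gamma=0$. Let $\Gamma\geq1$. If we replace $\ell(f)$ by $\bar\ell(f)$ for one arc $f$, then $\D$ is $(\Gamma-1)$-robust. Hence some set $U_f\subseteq W$ of bounded size contains an $(\eps/2)$-good node for every fault set that includes $f$.

Choose $F_1,F_2,\dots$ greedily. At step $i$, consider the fault sets that have an arc before $W$ and no $\eps$-good node in $U_{f_1}\cup\dots\cup U_{f_{i-1}}$. Let $F_i$ be one of them whose first arc $f_i$ is earliest. The family of candidates shrinks, and no candidate contains $f_{i-1}$, so $f_1<f_2<\cdots$. Suppose that the process lasts $N$ steps, and take $m$ and $F^*$ from Lemma~\ref{lemuncross}. Some node of $U_{f_m}$ is $(\eps/2)$-good for $F^*$. It is then $\eps$-good for some $F_i$ with $i>m$, contrary to the choice of $F_i$.

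Thus fewer than $N$ sets $U_f$ take care of all fault sets with an arc before $W$. The fault sets with an arc after $W$ are handled in the reversed network.
\end{proof}

\subsection{All layers}

Lemma~\ref{lemgate} cannot simply be applied to every layer, because the errors would add up. We instead arrange that each fault set pays for only a few applications. The proof of Theorem~\ref{thmstruct} is by induction on $\Gamma$. For $\Gamma=0$ the timetable of one path suffices. From now on let $\Gamma\geq1$, and assume that the theorem holds for all smaller budgets, with all $c$ and $\eps$.

Two simple facts allow us to assemble timetables from parts. The first one turns timetables for sets of demands into a comparison between two fault sets.

\begin{lem}
\label{lemdom}
Let $\E$ be a set of demands. Suppose that $\Pi$ serves $F$ with error $\delta$ for every $g$-robust subset of $\E$. Then there is a set $F'$ of at most $g$ arcs such that $(u,0)\to_F(v,\lambda+\delta)$ for every $(u,v,\lambda)\in\E$ that survives $F'$.
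\end{lem}
\begin{proof}
The demands in $\E$ for which $(u,0)\to_F(v,\lambda+\delta)$ fails do not form a $g$-robust set. So there is a set $F'$ of at most $g$ arcs that none of them survives.
\end{proof}

Let $\Pi^\delta=\{(v,\mu+z):(v,\mu)\in\Pi,\ z\in\Grid_\delta\}$. Its width is at most $|\Grid_\delta|$ times that of $\Pi$.

\begin{lem}
\label{lemconcat}
Suppose that $(u_{h-1},0)\to_F(u_h,\lambda_h)$ in $\Pi$ for $h\in[r]$, and that $\lambda=\sum_h\lambda_h+r\delta\leq3$. Then $(u_0,0)\to_F(u_r,\lambda)$ in $\Pi^\delta$.
\end{lem}
\begin{proof}
Let $z_0=0$, and let $z_h$ be $z_{h-1}+\lambda_h$ rounded to $\Grid_\delta$. Then $(u_{h-1},z_{h-1})\to_F(u_h,z_h)$ in $\Pi^\delta$, and $z_r\leq\lambda$.
\end{proof}

A level $x$ \emph{pins} $F$ if $F$ has an arc of level at most $x$ and an arc of level at least $x$, possibly the same arc.

\begin{lem}
\label{lempin}
For each level $x$, some timetable of bounded width serves, for $\D$ with error $\eps$, all fault sets pinned by $x$.
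\end{lem}
\begin{proof}
Let $\delta=\eps/10$. Apply Lemma~\ref{lemgate} with error $\delta$ to $V_{x-1}$. Then apply it to $V_x$ in the network without the unselected nodes of $V_{x-1}$, with the demands relaxed by $\delta$. This gives sets $U^-\subseteq V_{x-1}$ and $U^+\subseteq V_x$ of bounded size with the following property. Under every fault set, some $(s,t,\lambda)\in\D$ has a path of length at most $\lambda+2\delta$ through both $U^-$ and $U^+$.

Let $\E^-$ consist of the demands from the sources to $U^-$ with vectors in $\Grid_\delta$, in the subnetwork of levels below $x$. Define $\E^+$ likewise, from $U^+$ to the sinks. For every $g<\Gamma$ and every $g$-robust subset of $\E^-$ or of $\E^+$, take a timetable with error $\delta$ from the induction hypothesis. Let $\Pi$ be the union of these timetables and of $(U^-\cup U^+)\times\Grid_\delta$. Its width is bounded.

Split a pinned fault set $F$ into the parts $F^-$, $F^0$ and $F^+$ on levels below, equal to and above $x$. Both $F^-$ and $F^+$ have fewer than $\Gamma$ arcs. Lemma~\ref{lemdom}, applied on each side with $g=|F^\pm|$, gives sets $F'^-$ and $F'^+$. Then $F'=F'^-\cup F^0\cup F'^+$ is a fault set. Take a path for $F'$ as above, through $u\in U^-$ and $v\in U^+$. Let $\lambda_1,\lambda_2,\lambda_3$ be the rounded $\ell_{F'}$-lengths of its three parts, so that their sum is at most $\lambda+5\delta$. In $\Pi$ we have
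\[
(s,0)\to_F(u,\lambda_1+\delta),\qquad (u,0)\to_F(v,\lambda_2),\qquad (v,0)\to_F(t,\lambda_3+\delta).
\]
By Lemma~\ref{lemconcat}, $\Pi^\delta$ serves $F$ with error $10\delta$.
\end{proof}

It remains to handle fault sets concentrated in a short range of levels, whose location is unknown. We look for more and more disjoint paths that such a set must meet. A \emph{track} on a nonempty interval $I$ of levels is a path $\sigma$ with $\ell(\sigma)\leq1$ whose arcs have exactly the levels in $I$.

\begin{lem}
\label{lemtrack}
Let $\sigma_1,\dots,\sigma_j$ be arc-disjoint tracks on $I$, where $1\leq j\leq\Gamma+1$. Some timetable of bounded width serves, for $\D$ with error $\eps$, all fault sets that lie on the levels of $I$ and contain an arc of each track.
\end{lem}
\begin{proof}
We use downward induction on $j$, for all $c$ and $\eps$ at once. For $j=\Gamma+1$ there is no such fault set. Let $j\leq\Gamma$, $R=(\Gamma+2)^2$ and $\delta=\eps/(7R)$.

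\emph{Step 1: short tracks.} Scan $I$ and sum all components of the $\ell$-lengths of the track arcs. Whenever the sum exceeds $\delta$, mark the current level and reset the sum. At most $jd/\delta$ levels are marked. Lemma~\ref{lempin} handles the fault sets pinned by a marked level. Each remaining fault set lies in one of boundedly many intervals of unmarked levels. We treat these intervals separately and take the union of the timetables. So we may assume that $\ell(\sigma_a)\leq\delta$ for all $a\in[j]$.

\emph{Step 2: blocks.} A \emph{route} is an $s$-$t$ path $P$ with $\ell(P)\leq\lambda$ for some $(s,t,\lambda)\in\D$. An interval $K\subseteq I$ is \emph{free} if some route has no track arc on the levels of $K$. Taking maximal free intervals from left to right, we partition $I$ into
\[
K_1,\{x_1\},K_2,\{x_2\},\dots,K_p,\{x_p\},K_{p+1},
\]
where each $K_i$ is free, possibly empty, and no $K_i\cup\{x_i\}$ is free. For each nonempty $K_i$, fix a route $Q_i$ with no track arc on $K_i$.

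The \emph{blocks} are $B_i=K_i\cup\{x_i\}$ for $i\in[p]$, the set $B_0$ of levels before $I$, and the set $B_{p+1}\supseteq K_{p+1}$ of all remaining levels. By construction, every route has a track arc in each of $B_1,\dots,B_p$. The layers between consecutive blocks are \emph{boundaries}. The \emph{ports} are the sources, the sinks and the nodes of the tracks on the boundaries.

\emph{Step 3: decomposing a path.} Let $Z$ be a set of at most $\Gamma$ blocks, and let $F'$ be a set of arcs in these blocks. Let $P$ be an $s$-$t$ path with $\ell_{F'}(P)\leq\lambda$, where $(s,t,\lambda)\in\D$. We claim that there is an $s$-$t$ path $\tilde P$ such that
\begin{enumerate}
\item[(P1)] $\tilde P$ agrees with $P$ in the blocks of $Z$, and $\ell_{F'}(\tilde P)\leq\lambda+R\delta$;
\item[(P2)] $\tilde P$ is a concatenation of at most $2R$ paths between ports, each of which is either a \emph{track part}, i.e.\ a subpath of a track outside the blocks of $Z$, or a \emph{piece}, i.e.\ a path that spans at most $R$ blocks.
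\end{enumerate}
Since $P$ is a route, in each $B_i$ with $i\in[p]$ it has an arc $e_i$ of some track $\sigma_{a(i)}$. The blocks $B_1,\dots,B_p$ outside $Z$ form at most $\Gamma+1$ runs of consecutive blocks. In each run, start with the first block $B_i$, and find the last block $B_{i'}$ of the run with $a(i')=a(i)$. Replace the subpath of $P$ from $e_i$ to $e_{i'}$ by the corresponding subpath of $\sigma_{a(i)}$. Call the boundaries between $B_i$ and $B_{i'}$ \emph{covered}, and continue with $B_{i'+1}$ until the run ends.

No track is selected twice in a run, so there are at most $(\Gamma+1)j<R$ replacements. Each adds at most $\delta$ to the length, which gives (P1). For each replacement with $i'>i$, cut the new path at the first and the last boundary that it covers. Between these cuts lies a track part, possibly a single node. The other parts cross only uncovered boundaries. There are at most $j-1$ uncovered boundaries inside each run, and at most $2\Gamma+2$ next to $B_0$, $B_{p+1}$ or a block of $Z$. The total is at most $(\Gamma+1)(j+1)<R$, which gives (P2).

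\emph{Step 4: the timetable.} A \emph{window} is a run $J$ of at most $3\Gamma R$ consecutive blocks. Let $\E_J$ be the set of demands between ports of $J$ with vectors in $\Grid_\delta$. For a set $Z$ of blocks, let $G_{J,Z}$ be the subnetwork on $J$ in which $\bar\ell$ is reset to $\ell$ outside $Z$. We let $\Pi$ be the union of the following timetables.
\begin{enumerate}
\item[(T1)] The timetables of the tracks.
\item[(T2)] For each nonempty $K_i$, apply Step~3 to $Q_i$ with $Z=\{B_i\}$ and $F'=\emptyset$. Take the timetable of the piece of $\tilde Q_i$ that crosses $B_i$.
\item[(T3)] For each window $J$, each $Z\subseteq J$, each $g\leq\Gamma$, and each subset of $\E_J$ that is $g$-robust in $G_{J,Z}$, take the following timetables in $G_{J,Z}$, with error $\delta$. If $g<\Gamma$, take the one given by Theorem~\ref{thmstruct}. If $g=\Gamma$, take the one from Lemma~\ref{lempin} for each level $x_i$ in $J$. For each nonempty $K_i$ in $J$, take also the one from the present lemma for $j+1$ tracks, namely the restrictions of $\sigma_1,\dots,\sigma_j$ and $Q_i$ to $K_i$.
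\end{enumerate}
Each layer meets boundedly many windows and boundedly many pieces from (T2). Each $\E_J$ has bounded size. Hence $\Pi$ and $\Pi^\delta$ have bounded width.

\emph{Step 5: serving a fault set.} Let $F$ be as in the lemma, and let $Z$ be the set of blocks that contain its arcs. We will choose $F'$ and $P$ as in Step~3 so that every part of $\tilde P$, say from $u$ to $v$ and of $\ell_{F'}$-length $\mu$, satisfies
\begin{equation}
\label{eqpart}
(u,0)\to_F(v,\mu+2\delta)\quad\text{in }\Pi.
\end{equation}
By Lemma~\ref{lemconcat}, $\Pi^\delta$ then serves $F$ with error $R\delta+2R\cdot3\delta=\eps$.

For any choice of $F'$ and $P$, a track part satisfies~(\ref{eqpart}) by (T1), because it avoids $F$ and all its labels lie in $[0,\delta]^d$. Consider a piece that meets no block of $Z$. It spans a window with no arc of $F$ or $F'$, and its rounded demand forms a $0$-robust set there. So it satisfies~(\ref{eqpart}) by (T3). Only the pieces that meet $Z$ remain, and we distinguish two cases.

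Suppose first that $F$ lies in some $K_i$ and has no arc of $Q_i$. Take $F'=\emptyset$ and $P=Q_i$. The only piece that meets $Z=\{B_i\}$ avoids $F$ by (P1), so it satisfies~(\ref{eqpart}) by (T2).

Otherwise, consider the blocks at distance at most $R$ from $Z$. Their maximal runs $J_1,\dots,J_r$ are windows. Let $F_h$ be the part of $F$ in $J_h$, and let $g_h=|F_h|$. We check that $\Pi$ serves $F_h$ with error $\delta$ for every subset of $\E_{J_h}$ that is $g_h$-robust in $G_{J_h,Z}$. If $g_h<\Gamma$, this is immediate from (T3). If $g_h=\Gamma$, then $F_h=F$. Either some level $x_i$ pins $F$, and this level lies in $J_h$, or $F$ lies in one $K_i$ and meets all of $\sigma_1,\dots,\sigma_j,Q_i$ there. Both possibilities are covered by (T3).

Lemma~\ref{lemdom} now gives a set $F'_h$ of at most $g_h$ arcs of $G_{J_h,Z}$. Arcs outside $Z$ have no effect in this network, so we may assume that $F'_h$ lies in the blocks of $Z$. The union $F'$ of the sets $F'_h$ is a fault set. As $\D$ is $\Gamma$-robust, there is a path $P$ for $F'$ as in Step~3. A piece of $\tilde P$ that meets $Z$ lies in one window $J_h$. Its rounded demand belongs to $\E_{J_h}$ and survives $F'_h$. By the choice of $F'_h$, the piece satisfies~(\ref{eqpart}).
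\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmstruct}]
Some demand $(s,t,\lambda)\in\D$ survives the empty set. Let $\sigma_1$ be an $s$-$t$ path with $\ell(\sigma_1)\leq\lambda$. Its timetable serves all fault sets disjoint from it. The other fault sets are served by Lemma~\ref{lemtrack} with $j=1$ and $I=[T]$. This completes the induction on $\Gamma$.
\end{proof}

\section{Approximation algorithms}
\label{secalg}

We now search for a first-stage decision together with a timetable that certifies its quality. Let $G$ be a layered multidigraph with $V_0=\{s\}$ and $V_T=\{t\}$. A \emph{decision digraph} $H$ is another layered multidigraph with $T$ levels, one source, one sink and arc costs. Each arc of level $i$ in $H$ specifies vectors $\ell(e)\leq\bar\ell(e)$ in $\Zset_+^d$ for all arcs $e$ of level $i$ in $G$. A \emph{decision} is a path from the source to the sink of $H$. It turns $G$ into a network.

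\begin{lem}
\label{lemdp}
Fix $d$, $\Gamma$ and $w$, and let $\Lambda\in\mathbb{Q}_+^d$. Call a decision \emph{certified} if some timetable of width at most $w$ has $(s,0)\to_F(t,\Lambda)$ for all fault sets $F$. A cheapest certified decision, if one exists, can be found in time polynomial in the input size and in the largest component of $\Lambda$.
\end{lem}
\begin{proof}
The lengths are integers, so rounding all labels down preserves the relation $(s,0)\to_F(t,\Lambda)$. We may thus use only integer labels between $0$ and $\Lambda$. Let $\Pi_i$ be the part of the timetable in $V_i$. For a set $F$ of arcs of levels at most $i$, define $S_0(F)=\Pi_0$ and, for $h\in[i]$,
\[
S_h(F)=\{(v,\mu')\in\Pi_h:\ \mu+\ell_F(e)\leq\mu'\text{ for some }(u,\mu)\in S_{h-1}(F)\text{ and some arc }e=(u,v)\}.
\]
Let $\mathcal R_i$ be the set of pairs $(|F|,S_i(F))$ over all such $F$ with $|F|\leq\Gamma$.

A \emph{state} in layer $i$ consists of a node of $H$ in this layer, the set $\Pi_i$ and the set $\mathcal R_i$. There are polynomially many choices of $\Pi_i$, and at most $2^{(\Gamma+1)2^w}$ choices of $\mathcal R_i$ for each of them. Initially $\mathcal R_0=\{(0,\Pi_0)\}$. A transition chooses the next arc of $H$, pays its cost, and chooses $\Pi_{i+1}$. These data and $\mathcal R_i$ determine $\mathcal R_{i+1}$: we combine each $(g,S)\in\mathcal R_i$ with each set of at most $\Gamma-g$ arcs of level $i+1$. The timetable certifies the decision if and only if $S\neq\emptyset$ for all $(g,S)\in\mathcal R_T$. So it suffices to compute a shortest path in the digraph of states.
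\end{proof}

\begin{thm}
\label{thmmain}
Fix $\Gamma$ and $\eps>0$. For \textsc{Rec Rob SP} in acyclic multidigraphs, with any of the three neighborhoods and with $k$ part of the input, one can find in polynomial time a path $X\in\Phi$ such that
\[
\cost_{\lfloor(1+\eps)k\rfloor}(X)\leq(1+\eps)\,\OPT_k.
\]
\end{thm}
\begin{proof}
Assume $\eps\leq1$ and put $\eta=1/\lceil7/\eps\rceil$. We first make the digraph layered, as in~\cite{AHMS20}. Remove the nodes that lie on no $s$-$t$ path, and order the others topologically as $s=v_0,\dots,v_T=t$. Subdivide each arc $(v_a,v_b)$ into $b-a$ arcs. The first of them is called \emph{leading} and inherits the costs and the deviation. The others get zero values. Let $x_i$ and $y_i$ be the arcs of level $i$ on the subdivided paths $X$ and $Y$. In terms of the original arcs,
\[
|Y\setminus X|=|\{i:y_i\neq x_i,\ y_i\text{ is leading}\}|,\qquad
|X\setminus Y|=|\{i:y_i\neq x_i,\ x_i\text{ is leading}\}|.
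\]
So each neighborhood is described by an inequality $\sum_i\rho(x_i,y_i)\leq k$, where $\rho$ takes values in $\{0,1,2\}$.

Let $X^*$ be an optimal path and let $\beta^*=\Adv_k(X^*)$. If $\beta^*>0$, then it is a sum of at most $T$ of the numbers $\hat c_e$ and $\hat c_e+\Delta_e$. Hence it lies in $[a,Ta]$ for one of these numbers $a>0$. We can therefore list polynomially many candidates $\beta>0$, one of which satisfies $\beta^*\leq\beta\leq(1+\eta)\beta^*$. For the case $\beta^*=0$ we add the candidate $a_{\min}/4$, where $a_{\min}$ is the smallest positive such number. If there is no positive number, the problem is an ordinary shortest path problem.

For each candidate $\beta$, express all $\hat c_e$ and $\hat c_e+\Delta_e$ in units of $\eta\beta/T$ and round them up to integers $p_e$ and $\bar p_e$. A path of second-stage cost at most $\beta$ has rounded cost at most $L=T/\eta+T$. Let $H$ be a copy of the layered digraph with the first-stage costs. Its arc $x$ specifies
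\[
\ell(e)=(p_e,\rho(x,e)),\qquad \bar\ell(e)=(\bar p_e,\rho(x,e))
\]
for the arcs $e$ of the same level. Apply Lemma~\ref{lemdp} with $w=w(2,\Gamma,1,\eta)$ and $\Lambda=(1+\eta)(L,k)$.

Consider the correct candidate. In the network defined by $X^*$, the single demand $(s,t,(L,k))$ forms a $\Gamma$-robust set. Dividing the two coordinates by $L$ and $k$ and applying Theorem~\ref{thmstruct}, we see that $X^*$ is certified. So the path $X$ returned by Lemma~\ref{lemdp} has first-stage cost at most that of $X^*$. Since $X$ is certified,
\[
\Adv_{\lfloor(1+\eta)k\rfloor}(X)\leq(1+\eta)L\cdot\frac{\eta\beta}{T}=(1+\eta)^2\beta .
\]
If $\beta^*>0$, this is at most $(1+\eta)^3\beta^*\leq(1+\eps)\beta^*$. If $\beta^*=0$, it is less than $a_{\min}$, so the left-hand side is zero.

Finally, we compute $\cost_{\lfloor(1+\eps)k\rfloor}$ for each path found and return the best one. For each fault set, this requires a shortest path in an acyclic digraph subject to a limit on $\sum_i\rho(x_i,y_i)$. The limit is a polynomially bounded integer, so dynamic programming solves this problem in polynomial time.
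\end{proof}

If $\eps k<1$, then no additional recovery is used. It can also be avoided for arbitrary $k$ under the assumption on the costs made in~\cite{JKZ24a}. In this case a timetable of constant width is much easier to obtain.

\begin{thm}
\label{thmalpha}
For fixed $\Gamma$ and $\alpha>0$, \textsc{Rec Rob SP} on $\alpha$-bounded instances in acyclic multidigraphs has a polynomial time approximation scheme, for each of the three neighborhoods and with $k$ part of the input.
\end{thm}
\begin{proof}
We modify the preceding algorithm. For a candidate $\beta$, first set to zero all deviations with $\Gamma\Delta_e\leq\eta\beta$. This decreases each $\Adv_k(X)$ by at most $\eta\beta$. Call an arc \emph{uncertain} if its deviation remains positive. A path of nominal cost at most $\beta$ has total deviation at most $\beta/\alpha$, so it has at most $q=\lceil\Gamma/(\alpha\eta)\rceil$ uncertain arcs.

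For the correct candidate and each fault set $F'$, choose $Y_{F'}\in\Phi(X^*,k)$ of cost at most $\beta$ under $F'$. Build a tree with root $\emptyset$. The children of a set $F'$ with $|F'|<\Gamma$ are the sets $F'\cup\{e\}$ for the uncertain arcs $e\in Y_{F'}\setminus F'$. The tree has at most $(q+1)^\Gamma$ nodes. For each node $F'$, label the nodes of $Y_{F'}$ with the $\ell_{F'}$-lengths of its prefixes. Given a fault set $F$, we can descend in the tree to a set $F'\subseteq F$ such that $Y_{F'}$ has no uncertain arc of $F\setminus F'$. Then $\ell_F=\ell_{F'}$ on $Y_{F'}$. Hence $X^*$ is certified with $w=(q+1)^\Gamma$ and $\Lambda=(L,k)$. Lemma~\ref{lemdp} gives a path $X$ with $\Adv_k(X)\leq(1+2\eta)\beta$ in the original instance, and we conclude as before.
\end{proof}

The same method applies to other first-stage decisions. In the \emph{two-stage robust shortest path problem} (see, e.g.,~\cite{GKZ19}), we buy a subset $X$ of some $s$-$t$ path at the costs $C_e$. After the scenario is revealed, we complete $X$ to an $s$-$t$ path at the costs $c_e^S$. The worst-case total cost is minimized. For the second application, let the arcs have nonnegative costs and lengths. A set of arcs is \emph{$(\Gamma,L)$-tolerant} if it contains an $s$-$t$ path of length at most $L>0$ after the deletion of any $\Gamma$ or fewer arcs. Without the length bound, a cheapest such set in an acyclic digraph can be found in polynomial time for fixed $\Gamma$~\cite[Theorem~8]{AHMS20}.

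\begin{cor}
Fix $\Gamma$ and $\eps>0$. In acyclic multidigraphs one can find in polynomial time
\begin{enumerate}
\item[(a)] a $(1+\eps)$-approximate solution to the two-stage robust shortest path problem under $\mathcal U(\Gamma)$;
\item[(b)] a $(\Gamma,(1+\eps)L)$-tolerant set that costs no more than a cheapest $(\Gamma,L)$-tolerant set, if the latter exists.
\end{enumerate}
\end{cor}
\begin{proof}
Subdivide and round as in the proof of Theorem~\ref{thmmain}, with $d=1$ and $w=w(1,\Gamma,1,\eta)$. In (b), round the lengths with $\beta=L$. The digraph $H$ has one node per layer, and its parallel arcs list the options for a level. An arc is \emph{forbidden} by giving it a length greater than $\Lambda$.

In (a), one option is to buy nothing. Each other option buys one leading arc, gives it length zero in all scenarios, and forbids the remaining arcs of the level.

In (b), an option buys at most $(\Gamma+1)w^2$ arcs of the level and forbids the others. Failed arcs are forbidden as well. Apply Theorem~\ref{thmstruct} to an optimal set. For each two pairs $(u,\mu)$ and $(v,\mu')$ of the timetable in consecutive layers, keep $\Gamma+1$ arcs $e=(u,v)$ of this set with $\mu+\ell(e)\leq\mu'$, or all of them if there are fewer. This yields a certified decision of no greater cost. We return the original arcs whose leading arcs are bought by the decision found in Lemma~\ref{lemdp}.
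\end{proof}

\section{Conclusion}

For every fixed discrete budget, the recoverable robust shortest path problem in acyclic multidigraphs has a polynomial time bicriteria approximation scheme, with no restriction on the recovery parameter. For the arc inclusion neighborhood, each qualification in this statement is needed unless $\mathrm{P}=\mathrm{NP}$. Theorem~\ref{thmhard} shows this for the two factors $1+\eps$, Theorem~\ref{thmbudget} for the bound on the budget, and~\cite{NO13} for acyclicity.

Some questions remain open. The bound on the width in Theorem~\ref{thmstruct} is enormous, while Theorem~\ref{thmhard}(c) excludes only a subexponential dependence on $1/\eps$. It would be interesting to know whether width $2^{\mathrm{poly}(1/\eps)}$ suffices for fixed $d$, $\Gamma$ and $c$. One may also ask whether the problem with $\Gamma=1$ is approximable without additional recovery. Finally, our uncrossing argument treats scenarios as sets of arcs, and it does not apply to the continuous budgeted uncertainty.

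\end{document}
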